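# Computing an Optimal Network Augmentation against a Maximum Disruption Attack

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the network formation game with attack and immunisation, the maximum disruption adversary destroys the vulnerable region whose loss leaves the least social welfare. Àlvarez and Messegué showed that, in a connected network, a player can choose her own links optimally against this adversary in polynomial time. We ask what happens when links can be bought between any two nodes, all at the same price.

For a planner who maximises welfare and takes immunisation as given, we solve the problem exactly. In connected networks, the number of links needed to secure a given post-attack welfare satisfies a min-max formula that extends the biconnectivity augmentation theorem of Eswaran and Tarjan, and optimal links can be found in time $O(m+n\log n)$. In arbitrary networks they can be found in polynomial time. For a selfish player with the same freedom, computing a best response is NP-hard, even in connected networks.

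## 1 Introduction

In the game of Goyal et al. [8], players buy links and may buy immunisation. An adversary then destroys one connected region of vulnerable players, and each survivor benefits from the size of her component. The maximum disruption adversary minimises the total benefit. This total is the sum of the squared component sizes, called the *delta value* in [1].

The best response algorithm of [1] uses the fact that all new links share an endpoint. The delta value of a region then depends only on the links that enter its subtree of the *meta-tree*. But a regulator, or a player who pays for other players' connections, can place links anywhere. The delta value then also depends on how the endpoints are paired, and the recursion breaks down. Can the best links still be found, and how many are needed?

**Related results.** Friedrich et al. [7] computed best responses against the maximum carnage and random attack adversaries. Àlvarez and Messegué [1] treated maximum disruption in connected networks, and Doubez et al. [3] proved tight welfare bounds for non-trivial equilibria. In these works a player buys only links incident to herself. Dziubiński and Goyal [4] study a designer who starts from an empty network. In multilevel critical node problems [2, 12], the defender protects nodes and adds no links.

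The closest result is due to Eswaran and Tarjan [5] and Plesník [13]. A connected graph that has a cut vertex needs exactly $\max\{\lceil p/2\rceil,d-1\}$ new edges to become 2-connected. Here $p$ counts the leaf blocks, and $d$ is the largest number of components left by deleting a vertex. Later work treats specified vertex sets [14], edge-connectivity requirements [6] and parameterised versions [11]. All of these prescribe which pairs must stay connected. We prescribe only how many, and they may be different pairs for different attacks. To our knowledge this problem has not been studied, even for ordinary vertex deletion.

**Our Contribution.** Throughout, there is one attack and all links have the same price. The planner does not change who is immunised.

1. For connected networks we prove a formula of the form $\max\{\lceil p/2\rceil,d-1\}$ at *every* attainable welfare level (Theorem 3.4). It gives an optimal augmentation for any budget or link price in time $O(m+n\log n)$ (Theorem 5.1). It also applies to ordinary vertex deletion in connected graphs, where the top level is the classical theorem (Corollary 5.2).

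2. The formula depends on the exponent in the delta value. If squares are replaced by $\gamma$-th powers with $\gamma>1$, it holds for all connected networks exactly when $\gamma\ge\log_{3/2}2\approx1.71$ (Proposition 3.5).

3. For arbitrary networks the planner's problem is solvable in polynomial time, though of high degree (Theorem 5.3).

4. A selfish player who may buy any link faces an NP-hard problem, even in connected networks (Theorem 6.1). The difficulty is that she can join other vulnerable players into a decoy.

The key idea is a *consolidation theorem*. In a connected network, links may always be rearranged, at no loss, so that no attack separates any two of them.

**Organisation of the paper.** Section 2 sets up the model and reduces links to lists of endpoints. Section 3 proves the consolidation theorem and the formula. Section 4 gives a normal form for arbitrary networks, Section 5 gives the algorithms, and Section 6 treats the selfish player.

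## 2 Augmentations against a Maximum Disruption Adversary

A *network* is a graph $G$ with $n$ nodes and $m$ edges in which each node is immunised or vulnerable. We assume that the input has a vulnerable node. A *region* is a component of the subgraph induced by the vulnerable nodes. The *pieces* of a region $a$ are the components of $G-a$. A component of a network is *guarded* if it contains an immunised node, and *bare* otherwise.

In Sections 2 and 3 nodes may carry non-negative integer weights, and the *size* $w(X)$ of a set is its total weight. In the game all weights are 1.

An *augmentation* is a collection $F$ of new links. We tolerate loops and repeated links, since they can be discarded at the end. For a vulnerable node $v$, delete its region in $G+F$, and let $\Delta(v,F)$ be the sum of the squared sizes of the remaining components. For a region $a$ of $G$, write $\Delta(a,F)$ for the common value at its nodes. Put
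$$\Delta(F)=\min_v\Delta(v,F),\qquad \kappa(W)=\min\{|F|:\Delta(F)\ge W\}.$$

However the adversary breaks ties, the social welfare is $\Delta(F)-\alpha|F|$ minus a constant, where $\alpha>0$ is the link price. The *planner's problem* is to maximise this quantity, or to maximise $\Delta(F)$ subject to a budget $|F|\le k$. Both versions reduce to computing $\kappa$ and an augmentation attaining it.

We keep immunisation fixed because choosing it already contains Vertex Cover. Indeed, join one immunised node to all nodes of a vulnerable graph. All delta values are at least $(n-1)^2$ exactly when a vertex cover of that graph is immunised.

We often use the following inequality, which follows by expanding. If $p_0\ge p_i\ge0$ and $s_i\ge0$ for all $i$, then
$$\sum_{i\ge0}(p_i+s_i)^2\le\Big(p_0+\sum_{i\ge0}s_i\Big)^2+\sum_{i\ge1}p_i^2.\tag{1}$$

### 2.1 Simplifying the Set of Possible Augmentations

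Our first step adapts the swap argument of [1, 7]. Call $F$ *reduced* if, for every link $xy\in F$ with $x$ vulnerable, the component of $x$ in $G+F-xy$ is bare.

**Lemma 2.1.** *Any augmentation can be made reduced without changing $|F|$ or the node sets of the components of $G+F$, and without decreasing any delta value. If $F$ is reduced, each link in a guarded component of $G+F$ either has two immunised endpoints, or joins an immunised node to a bare component of $G$ containing no other endpoint.*

*Proof.* Suppose $xy$ violates the condition at $x$. Then the region $R$ of $x$ in $G+F-xy$ has an immunised neighbour $x'$ in that network. Replace $xy$ by $x'y$.

The components keep their node sets and regions can only shrink, so every former survivor of an attack still survives it. If $x$ and $y$ both survived, so did $R$, and they remain connected through $R$ and $x'$. Hence no delta value decreases. The number of vulnerable endpoints falls, so the process ends.

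Now let $F$ be reduced. A link with two vulnerable endpoints lies in a bare component of $G+F$. So every link in a guarded component has an immunised endpoint. If such a link $xy$ has $x$ vulnerable, the component of $x$ in $G+F-xy$ is bare and therefore contains no link of $F$. ∎

### 2.2 Lists and the Meta-Forest

As is usual in connectivity augmentation [6], we choose the endpoints first and pair them afterwards.

**Definition 2.2.** A *list* is a multiset $L$ of immunised nodes. For a region $a$, let $d(a,L)$ be the number of its pieces that meet $L$. Let $\hat\Delta(a,L)$ be the sum of the squared piece sizes after those pieces are merged into one. The list is *$k$-admissible* if

- (i) $|L|\le2k$;
- (ii) every component of $G$ that meets $L$ contains at least two entries;
- (iii) $d(a,L)\le k+1$ for every region $a$.

If all endpoints of $F$ belong to $L$, then $\Delta(a,F)\le\hat\Delta(a,L)$. We shall attain this bound for admissible lists, using the following case of the classical theorem.

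**Theorem 2.3** ([5, 10]). *Let $H$ be a forest with at least three vertices, no isolated vertex and $\ell$ leaves. Let $D$ be the largest number of components of $H-v$ over all vertices $v$. Then $H$ can be made 2-connected by adding $\max\{\lceil\ell/2\rceil,D-1\}$ edges. They can be found in polynomial time, and in linear time if $H$ is a tree.*

Contract every region of $G$ to a vertex. The *meta-forest* $T$ is the incidence forest between the vertices and the blocks of the resulting graph. It is a variant of the meta-tree of [1, 7]. Two immunised nodes are connected in $G$ exactly when they are connected in $T$. The same holds for $G-a$ and $T-a$, for every region $a$.

**Lemma 2.4.** *For every non-empty $k$-admissible list $L$ there is an augmentation $F$ of $k$ links, with endpoints in $L$, such that $L$ lies in one component of $G+F$, both before and after any attack. In particular, $\Delta(a,F)=\hat\Delta(a,L)$ for all $a$.*

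We say that $F$ *realises* $L$.

*Proof.* Repeat entries until $|L|=2k$. For each entry attach a new leaf, its *marker*, to the corresponding vertex of $T$. Let $H$ be the union of all paths between markers. By (ii), the leaves of $H$ are exactly the $2k$ markers. Replace each non-region vertex of degree above 3 by a tree of vertices of degree 3.

Let $H$ have $c$ components. For a region $a$ in $H$, the forest $H-a$ has $d(a,L)\le k+1$ components. For any other vertex $v$, the forest $H-v$ has $c-1+\deg v$ components. Counting leaves gives $k\ge c$, and $k\ge c+1$ if some vertex has degree 3. So this number is also at most $k+1$.

By Theorem 2.3, some $k$ edges make $H$ 2-connected. They cover all $2k$ leaves, so they form a perfect matching of the markers. Let $F$ consist of the corresponding links. The markers remain connected when any region is deleted, and hence so do the entries of $L$. ∎

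We also need a version of a standard count from [10].

**Lemma 2.5.** *If $L$ satisfies (ii), then $d(a,L)+d(b,L)\le|L|+2$ for distinct regions $a,b$.*

*Proof.* Among the pieces that meet $L$, consider those of $a$ not containing $b$ and those of $b$ not containing $a$. Counted with repetition, there are at least $d(a,L)+d(b,L)-2$ of them.

If such a piece of $a$ is adjacent to $a$, it lies in the piece of $b$ containing $a$, so it is disjoint from all the others considered. The same holds with $a$ and $b$ exchanged. Every remaining piece is a component of $G$ containing neither region. It is counted twice and holds at least two entries. ∎

## 3 Connected Networks: A Min-Max Characterisation

### 3.1 Consolidating the Links

The endpoints of $k$ links can meet as many as $2k$ pieces of one region, so they need not form a $k$-admissible list. We show that the excess endpoints can be given up. The statement allows $G$ to be disconnected, for use in Section 4.

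**Theorem 3.1.** *Let $F$ consist of $k\ge1$ links with immunised endpoints. Suppose that $G+F$ is connected and that every component of $G$ contains at least two endpoints, counted with multiplicity. Then some $k$-admissible list $L$ meets every component of $G$ and satisfies $\hat\Delta(b,L)\ge\Delta(F)$ for every region $b$.*

*Proof.* Let $L_0$ be the list of the $2k$ endpoints. If it is admissible we are done. Otherwise fix a region $a$ with $d(a,L_0)\ge k+2$. Let $C$ be its component in $G$, and put $N=w(G)$.

*The list.* Call the components of $G+F-a$ *groups*, and let $\Gamma_0$ be a largest one. View each group as a connected multigraph whose vertices are pieces of $a$ and whose edges are links.

If $\Gamma_0$ contains no link, it is a single piece inside $C$. In that case add to $L_0$ a neighbour of $a$ in $\Gamma_0$, which is necessarily immunised. Call the resulting list $L_1$, with $L_1=L_0$ in the other case.

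Let $\tau$ be the number of groups other than $\Gamma_0$ that are trees with at least one link. A tree has one more piece than links, and any other group has at most as many pieces as links. Hence
$$d(a,L_1)=k+1+j\quad\text{with }1\le j\le\tau.$$

Choose $j$ of these trees. In each chosen tree $\Gamma$ take a smallest leaf piece $B$, so that $w(B)\le w(\Gamma)/2$. This piece contains exactly one endpoint, so it is not a component of $G$ and lies inside $C$. Delete that endpoint, and call $B$ *dropped*. Let $L$ be the resulting list.

*Admissibility.* We have $|L|\le2k+1-j\le2k$ and $d(a,L)=k+1$. The components other than $C$ keep all their entries. There are at most $k-1$ of them, so $L$ meets at least two pieces of $a$ inside $C$. This gives (ii). Lemma 2.5 now gives $d(b,L)\le k+1$ for every $b\ne a$.

*The values.* We distinguish three cases.

(a) Let $b=a$. Merging the pieces that meet $L$ keeps $\Gamma_0$ together. Every other group joins $\Gamma_0$, apart from at most one of its pieces. By (1), $\hat\Delta(a,L)\ge\Delta(a,F)$.

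(b) Let $b\ne a$ lie in no dropped piece. The piece of $b$ containing $a$ contains all deleted endpoints. It also contains all but at most one of the pieces of $a$ inside $C$, so it still meets $L$. Thus every piece of $b$ that meets $L_0$ also meets $L$, and $\hat\Delta(b,L)\ge\hat\Delta(b,L_0)\ge\Delta(b,F)$.

(c) Let $b$ lie in the dropped piece $B$ of a group of size $s$. Since $\Gamma_0$ is a largest group, $s\le N/2$. The connected set $C-B$ meets $L$, as does every other component of $G$. Therefore
$$\hat\Delta(b,L)\ge(N-w(B))^2\ge(N-s/2)^2\ge(N-s)^2+s^2\ge\Delta(a,F).\tag{2}$$
The third inequality holds because its two sides differ by $s(N-7s/4)\ge0$. ∎

### 3.2 A Formula for the Number of Links

Now let $G$ be connected. No augmentation has a value above
$$W_{\max}=\min_a\,(w(G)-w(a))^2,$$
so fix a level $W\le W_{\max}$. For use in Section 5 we also allow an *anchor set* $X$, consisting of at most one immunised node.

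**Definition 3.2.** A region $a$ is *weak* if $\Delta(a,\emptyset)<W$. A piece is *forced* if it contains a weak region or a node of $X$, and *free* otherwise. Let $f(a)$ be the number of forced pieces of $a$. Let $r(a)$ be the least $r$ such that merging these pieces with the $r$ largest free pieces gives a sum of squares of at least $W$. Put
$$d(a)=f(a)+r(a),\qquad p=\sum_a r(a).$$
The *canonical list* $L^*$ consists of $X$ and, for each $a$, one immunised node from each of its $r(a)$ largest free pieces.

The number $r(a)$ exists because $W\le W_{\max}$, and it is zero unless $a$ is weak. Every piece contains an immunised node, namely a neighbour of its region. Call a list $L$ *feasible* if it contains $X$ and $\hat\Delta(a,L)\ge W$ for all $a$.

**Lemma 3.3.** *Every feasible list $L$ satisfies $|L|\ge|X|+p$ and $d(a,L)\ge d(a)$ for all $a$. The list $L^*$ is feasible, has $|X|+p$ entries, and satisfies $d(a,L^*)\le\max\{d(a),2\}$ for all $a$.*

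*Proof.* First, free pieces of distinct weak regions $a,b$ are disjoint. Indeed, if $B$ is a free piece of $a$, then $B\cup a$ is connected and avoids $b$. So $B$ lies in the piece of $b$ containing $a$, which is forced.

Let $L$ be feasible. Suppose it misses a piece $B$ of $a$ that contains a weak region $b$. Then $L$ lies in the connected set $G-B$, and hence in one piece of $b$. This gives $\hat\Delta(b,L)=\Delta(b,\emptyset)<W$, a contradiction. So $L$ meets all forced pieces.

Among a given number of free pieces, merging the largest ones gives the greatest value. Hence $L$ also meets at least $r(a)$ free pieces of each $a$. Both lower bounds follow.

To prove $L^*$ feasible, it suffices to show that it meets each forced piece $B$ of each weak region $a$. This is clear if $B$ meets $X$. Otherwise choose a weak region $b\subseteq B$ whose piece containing $a$ has the most nodes. The other pieces of $b$ lie in $B$, and by the choice of $b$ they contain no weak region. So $f(b)=1$. Since $b$ is weak, $r(b)\ge1$, and the entries chosen for $b$ lie in $B$.

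Finally, if $a$ is weak, disjointness gives $d(a,L^*)=d(a)$. If $a$ is not weak and $d(a,L^*)>d(a)$, then a free piece $B$ of $a$ contains an entry $y$. This entry was chosen in a free piece $B'$ of a weak region $b$, and $b$ lies outside $B$. The connected set $B'\cup b$ must therefore meet $a$, so $a\subseteq B'$. All entries other than $y$ lie in the connected set $G-B'$. Hence $d(a,L^*)\le2$. ∎

**Theorem 3.4.** *Let $G$ be connected, let $W\le W_{\max}$, and take $X=\emptyset$. Then*
$$\kappa(W)=\max\Big\{\Big\lceil\frac p2\Big\rceil,\ \max_a d(a)-1\Big\}.$$

*Proof.* If no region is weak, both sides are zero. Otherwise let $k$ be the right-hand side. A feasible list has at least two entries, so $p\ge2$ and $k\ge1$. By Lemma 3.3, $L^*$ is feasible and $k$-admissible. Lemma 2.4 gives $\kappa(W)\le k$.

Conversely, let $\Delta(F)\ge W$. Then $F\neq\emptyset$, and $G$ is guarded because $W>0$. By Lemma 2.1 we may assume that all endpoints are immunised. Theorem 3.1 gives a feasible $|F|$-admissible list. By Lemma 3.3, $p\le2|F|$ and $d(a)\le|F|+1$ for all $a$. ∎

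The proof used more than the convexity of the square, and it had to.

**Proposition 3.5.** *Replace squares by $\gamma$-th powers in all definitions, where $\gamma>1$. The formula of Theorem 3.4 holds for all connected networks and all $W\le W_{\max}$ if and only if $\gamma\ge\log_{3/2}2$.*

*Proof.* Apart from the third inequality in (2), our arguments use only that $x^\gamma$ is increasing, convex and zero at zero. That inequality becomes
$$\big((N-s)^\gamma+s^\gamma\big)^{1/\gamma}\le N-s/2\qquad(0\le s\le N/2).$$
The left side is convex in $s$, and equality holds at $s=0$. So it suffices to check $s=N/2$, where the condition is $(3/2)^\gamma\ge2$.

Now suppose $(3/2)^\gamma<2$. Attach four paths to a vulnerable node $a$. Each consists of an immunised node, then $t$ vulnerable nodes, then an immunised end. Take $W=(3t+9)^\gamma=W_{\max}$. Each of the four long regions has value $(3t+8)^\gamma+1<W$. Thus $f(a)=4$, and the formula asks for at least three links.

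However, two links pairing the four ends raise the long regions to value $W$. They give $a$ the value $2(2t+4)^\gamma$, which exceeds $W$ for large $t$. ∎

## 4 Arbitrary Networks: A Normal Form

From now on the input has unit weights. A component of $G+F$ is *active* if it contains a link of $F$. A bare active component is a *cluster*. We say that we *may assume* a property if every augmentation can be changed to have it without increasing $|F|$ or decreasing $\Delta(F)$.

The first lemma is a centroid argument, related to one in [3]. For a connected guarded network $K$, let $\mu(K)$ be the minimum over its regions of the size of a largest piece. If $K$ has no region, put $\mu(K)=|K|$.

**Lemma 4.1.** *Such a network $K$ has an immunised node $z$, called a* centre*, such that for every region, $z$ lies in a largest piece and all other pieces have size at most $\mu(K)$. Moreover, every bridge of $K$ with an immunised endpoint has a side of size at most $\mu(K)$.*

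*Proof.* This is trivial if there is no region. Otherwise let $a$ attain $\mu(K)$, and let $z$ be a neighbour of $a$ in a largest piece. The claim holds for $a$.

For a region $b\ne a$, the node $z$ lies in the piece containing $a$. If $Y$ is another piece of $b$, then $Y\cup b$ is connected and avoids $a$. So $|Y|<\mu(K)$, and $Y$ is not a largest piece.

A bridge with an immunised endpoint has all of $a$ on one side. The other side is connected and avoids $a$. ∎

**Lemma 4.2.** *We may assume that $F$ is reduced and that at most one guarded component is active.*

*Proof.* Reduce $F$. Among the active guarded components choose $K$ with $\mu=\mu(K)$ largest, and let $z$ be its centre. We repeatedly take a link $e$ in another active guarded component $K'$ and replace it by a link at $z$.

All links involved have an immunised endpoint, so the regions never change. Since $K$ stays intact, the component of $z$ has at least $\mu$ nodes after any attack. We maintain $\mu(K')\le\mu$ for all the other active guarded components. Joining components of sizes $p$ and $q$ raises a delta value by $2pq$, and we compare the old and new links on this basis.

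(a) Suppose $e=xy$ is a bridge. By Lemma 4.1 we may take the side $X$ of $x$ to have $|X|\le\mu$. Replace $e$ by $zy$. After any attack that $y$ survives, its component is now joined to at least $\mu$ nodes, where before it was joined to at most $\mu$. If $X$ is still active, it is guarded and $\mu(X)\le|X|\le\mu$.

(b) Suppose $e$ is not a bridge. Replace it by $zz'$, where $z'$ is a centre of $K'-e$. The link $e$ contributed only for attacks in $K'$, by joining two pieces of $K'-e$ of sizes $p\ge q$. By Lemma 4.1, the piece of $z'$ has size at least $p$, and $q\le\mu(K'-e)\le\mu(K')\le\mu$. So the new link contributes at least $2p\mu\ge2pq$.

Each step lowers the number of links outside the component of $z$. When the process ends, apply Lemma 2.1 again. ∎

**Lemma 4.3.** *We may assume that there is at most one active guarded component $K$, and that it has the following form. The components of $G$ in $K$ are divided into $c\ge1$ guarded* core *components and some* pendant *ones.*

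- *(i) There is an immunised node $z$ in the core. Each pendant component has one link, which joins $z$ to its centre, or to any of its nodes if it is bare.*
- *(ii) Let $k$ be the number of other links in $K$. Either $k=0$ and $c=1$, or these links realise a $k$-admissible list meeting exactly the core components.*

*Proof.* Start from Lemma 4.2. Form the multigraph whose vertices are the components of $G$ in $K$ and whose edges are the links. By Lemma 2.1, the bare components are leaves attached to guarded ones. Delete them, and then delete vertices of degree one for as long as possible. The deleted components are the pendant ones.

What remains is a connected network $K^\circ$ whose links $F^\circ$ have immunised endpoints. Either it is one component of $G$ without links, or each of its components of $G$ contains at least two endpoints. Let $z$ be a centre of $K^\circ$. The deleted links are bridges, one per pendant component. Replace them as in (i), and consider an attack in $K$.

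- If it lies in $K^\circ$, the pendant components were distributed among its pieces. They now all join a largest piece, so (1) applies.
- If it lies in a guarded pendant component $C$, the rest of $K$ was distributed among its pieces in $C$. That rest is now connected and joins a largest piece, so (1) applies again.
- If it destroys a bare pendant component, all the rest of $K$ now stays connected.

So no delta value decreases.

If $F^\circ\ne\emptyset$, represent the pendant components as extra weight on $z$. Apply Theorem 3.1 to the core components and $F^\circ$, and replace $F^\circ$ by a realisation of the resulting list. The minimum value over attacks in the core does not decrease. The core stays connected, so all other values are unchanged. ∎

**Lemma 4.4.** *Changing only links between bare components, we may assume that there are at most 24 clusters, each a tree of links on components of $G$.*

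*Proof.* Discard superfluous links, so that each cluster is a tree on at least two components. Suppose the cluster sizes are $g_1\ge\dots\ge g_r$ with $r\ge25$. Let $R$ be the sum of the squared sizes of the other components. Let $D$ be the largest decrease in this sum caused by an attack on them, or 0 if there is no such attack. Then
$$\Delta(F)=R+\min\Big\{\sum_{i\ge2}g_i^2,\ \sum_{i\ge1}g_i^2-D\Big\}.$$

To *fuse* one cluster into another, release its smallest component and link its other components to the receiving cluster. This preserves the number of links and transfers at least half of its nodes. A released component is smaller than the largest cluster, so it is not attacked.

If $g_{r-1}+g_r\le g_1$, fuse the last cluster into the previous one. The largest size is unchanged, and by (1) the sum of squares does not decrease.

Otherwise $S=g_2+\dots+g_r>(r-1)g_1/2\ge12g_2$. Fuse clusters $3,5,\dots$ into the first and clusters $4,6,\dots$ into the second. Both resulting clusters have size at least
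$$g_2+\tfrac12(g_4+g_6+\cdots)\ge g_2+\tfrac14(S-2g_2)=\tfrac14(S+2g_2)=:h.$$
Since $S\ge12g_2$, we have $h^2\ge g_2S\ge\sum_{i\ge2}g_i^2$. The new value is at least $R+\min\{h^2,\ g_1^2+h^2-D\}\ge\Delta(F)$.

In both cases $r$ decreases. ∎

Call an augmentation *normal* if it has the form given in Lemmas 4.3 and 4.4. We have proved the following.

**Theorem 4.5.** *In every network, whenever $\kappa(W)$ is finite, it is attained by a normal augmentation.*

## 5 Computing an Optimal Augmentation in Polynomial Time

### 5.1 Connected networks

**Theorem 5.1.** *For a connected network, the whole function $\kappa$, and an optimal augmentation for any given budget or link price, can be computed in time $O(m+n\log n)$.*

*Proof.* Build $T$ in linear time and root it. There are $O(n)$ pairs of a region and one of its pieces. Each piece corresponds to a subtree or to the complement of one. Subtree sums give all piece sizes and all values $\Delta(a,\emptyset)$. Subtree minima, with prefix and suffix minima in depth-first order, give the least such value inside each piece. The piece becomes forced when $W$ exceeds that value.

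Fix a region $a$, sort its pieces, and let the integer $W$ grow from 0 to $W_{\max}$. Maintain the set of merged pieces in Definition 3.2, the sum of their sizes and the sum of their squares. Keep the free pieces in a sorted linked list, with a pointer after the first $r(a)$. There are two kinds of event.

- The current value falls below $W$. The next free piece then enters the set.
- A piece becomes forced. It leaves the list, and enters the set if it was not there. In that case it is no larger than any free piece in the set, so by the minimality of $r(a)$ at most one free piece leaves the set.

Each piece becomes forced at most once. So the number of events is linear in the number of pieces, and each takes constant time.

Sort the $O(n)$ events of all regions, and sweep through them while maintaining $p$ and $\max_a d(a)$. By Theorem 3.4 this gives $\kappa$ as a step function with $O(n)$ steps. For a budget or a price, an optimal level is the right end of a step. Realise its canonical list by Lemma 2.4. ∎

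The same method handles failures that do not spread.

**Corollary 5.2.** *Let $H$ be a connected graph with $n\ge3$ vertices and $m$ edges. Given $k$, one can find in time $O(m\log m)$ at most $k$ new edges that maximise the number of connected pairs left after the worst deletion of one vertex. The formula of Theorem 3.4 holds with vertices in the role of regions.*

*Proof.* If a deletion leaves a sum of squares $\Delta$, it leaves $(\Delta-n+1)/2$ connected pairs. Make the vertices vulnerable with weight 1, and subdivide each edge by an immunised node of weight 0. A new edge $xy$ can be simulated, at no loss, by a link between subdivision nodes adjacent to $x$ and $y$. So the formula is a lower bound.

Conversely, every weak vertex is a cut vertex, and each of its pieces contains a non-cut vertex of $H$. Choose each entry of $L^*$ next to such a vertex. After realising the list, move the endpoints to those vertices. This does not change the value of any cut vertex, and every other vertex has value $(n-1)^2$. The algorithm of Theorem 5.1 works unchanged with these weights. ∎

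At $W=(n-1)^2$ the weak vertices are the cut vertices, and their free pieces correspond to the leaf blocks. This is the formula of [5, 13].

### 5.2 Arbitrary networks: definition of the array

Fix $W$. We enumerate the following parameters of a normal augmentation:

- the node $z$ and the numbers $c$ and $k\le n^2$ of Lemma 4.3, with $c\le k$ if $k\ge1$;
- the size $N$ of $K$ and the total size $P$ of its pendant components;
- the cluster sizes $g_1,\dots,g_{24}\ge0$;
- the sum $R$ of the squared sizes of the inactive components.

If there is no $K$, we omit $z$ and put $N=P=c=k=0$. The level $W$ is secured exactly when no attack lowers the sum of squares by more than
$$D=R+N^2+\sum_jg_j^2-W.$$
Once the parameters are fixed, this can be checked in each component $C$ of $G$ separately. The component may take the following *roles*.

**Inactive, at cost 0.** We require that $z\notin C$ and that every attack in $C$ lowers $|C|^2$ by at most $D$.

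**In cluster $j$, at cost 1.** We require that $C$ is bare and $g_j^2\le D$.

**Pendant, at cost 1.** We require $z\notin C$ and $|C|\le P$. If $C$ is bare, we require $(N-|C|)^2\ge N^2-D$. Otherwise we add weight $N-|C|$ to a centre of $C$ and require all its delta values to be at least $N^2-D$.

**Core, at cost 0.** We require $C$ to be guarded. If $z\in C$, add weight $P$ to $z$. Put $E=N-w(C)$ and require $E\ge0$.

- If $k=0$, we require that $z\in C$, that $E=0$ and that all delta values of $C$ are at least $N^2-D$. We put $\ell(C)=0$.
- If $k\ge1$, we require a list $L$ in $C$ with at least two entries such that, after adding weight $E$ to one entry,
$$\hat\Delta(a,L)\ge N^2-D\quad\text{and}\quad d(a,L)\le k+2-c\quad\text{for all regions }a\subseteq C.\tag{3}$$
Both quantities are evaluated in $C$. We let $\ell(C)$ be the least length of such a list.

To see why (3) is the right condition, note that each of the other $c-1$ core components is a further piece of $a$ that meets the full list. Together with any pendant weight they carry, they add $E$ to the merged piece.

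We compute $\ell(C)$ by trying each immunised $x\in C$ as the entry that receives $E$. Discard $x$ if $N^2-D$ exceeds the resulting $W_{\max}$. Otherwise form the canonical list at level $N^2-D$ with $X=\{x\}$, repeating $x$ if it is the only entry. Since $k+2-c\ge2$, Lemma 3.3 shows that this list satisfies (3) whenever any list containing $x$ does, and that it is then a shortest one.

Each role contributes to a vector with 29 coordinates. These record the squared sizes of the inactive components, the number of core nodes, the number of pendant nodes, the number of core components, the sum of the $\ell(C)$, and the 24 cluster sizes. Let $C_1,\dots,C_t$ be the components of $G$. Define $M[i,\mathbf v]$ as the least cost of assigning allowed roles to $C_1,\dots,C_i$ with total vector $\mathbf v$.

### 5.3 Final recurrence

Start with $M[0,\mathbf 0]=0$ and $M[0,\mathbf v]=\infty$ for $\mathbf v\ne\mathbf0$. Then
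$$M[i,\mathbf v]=\min_\rho\big\{M[i-1,\mathbf v-\mathbf v(C_i,\rho)]+\operatorname{cost}(\rho)\big\},$$
where $\rho$ ranges over the allowed roles of $C_i$ and $\mathbf v(C_i,\rho)$ is the contribution of that role.

**Theorem 5.3.** *For every network with unit weights, the planner's problem is solvable in polynomial time.*

*Proof.* We claim that $\kappa(W)$ is the minimum, over all parameters and all $\ell\le2k$, of
$$k+M[t,(R,N-P,P,c,\ell,g_1,\dots,g_{24})]-|\{j:g_j>0\}|.\tag{4}$$

A normal augmentation securing $W$ gives allowed roles whose cost, adjusted as in (4), is its number of links. By Theorem 4.5 the minimum is at most $\kappa(W)$.

Conversely, take roles attaining a finite value of (4). If $k\ge1$, the core lists together form a $k$-admissible list, which we realise by Lemma 2.4. The component of $z$ can only have the core role. Attach the pendant components to $z$, and join each cluster by a tree. This uses the number of links in (4), and the conditions on the roles ensure that every attack leaves at least $W$.

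There are constantly many parameters and coordinates, each polynomially bounded. It remains to try all $W\in\{0,\dots,n^2\}$. ∎

**Remark 5.4.** Some knapsack step is unavoidable here, since the problem is NP-hard for weights written in binary. Take isolated vulnerable nodes of total weight $S$. If the components of $G+F$ have sizes $g_1\ge g_2\ge\cdots$, then
$$\Delta(F)=\sum_{i\ge2}g_i^2\le g_1(S-g_1)\le S^2/4.$$
The level $S^2/4$ is attainable exactly when the weights form a yes-instance of Partition.

## 6 Computing a Best Response for a Sponsor

A *sponsor* is a player $u$ who chooses her own immunisation $i\in\{0,1\}$ and any augmentation $F$. Her utility is the expected size of her component after the attack, minus $\alpha|F|+\beta i$, where $\beta$ is the price of immunisation. Requiring all links to be incident to $u$ gives the problem of [1].

Doubez et al. [3] observed that a player may buy a link just to divert the attack. A sponsor can go further and build the target herself. We combine this with the usual vertex–edge gadget for Clique, used for example in [9].

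**Theorem 6.1.** *For all fixed rational $\alpha,\beta>0$ and every tie-breaking rule of the adversary, computing a sponsor's best response is NP-hard, even when the network without her purchases is connected.*

*Proof.* Let $H=(V,E)$ and $k$ form an instance of Clique, with $3\le k\le|V|$. Define
$$t=k+\tbinom k2,\qquad g=\lfloor k\alpha\rfloor+1,\qquad q=2\lceil k+t/\alpha\rceil+1,$$
$$h=2q+|V|+|E|+g+t+k+2,\qquad x=(2g+1)h,\qquad y=xh,$$
$$s=x+1-g-t,\qquad n=y+s+t.$$
Note that $s>k+1$. The network has an immunised hub $o$ and the following parts, with all links bought by players other than $u$:

- the node $u$, adjacent to $o$;
- for each vertex of $H$, a vulnerable node adjacent to $o$;
- for each edge of $H$, an immunised node adjacent to the nodes of its two ends;
- a path $Z$ of $s$ vulnerable nodes attached to $o$;
- $q$ *arms*, each a vulnerable neighbour of $o$ followed by a path of $x$ immunised nodes;
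- enough immunised leaves at $o$ to bring the total to $n$.

The last step is possible because $q(x+1)+|V|+|E|+2\le xh\le n-s$.

If an arm contains no endpoint of $F$, its vulnerable node has delta value
$$(n-x-1)^2+x^2=(y-g)^2+(2g+1)y=y^2+y+g^2.$$
Since $\binom k2<y$ and $g^2\le y$, this lies strictly between $y^2+\binom k2$ and $(y+1)^2$. We show that $u$ can obtain utility at least $y-k\alpha$ exactly when $H$ has a $k$-clique.

Given a clique, let $u$ stay vulnerable and link its $k$ nodes to $Z$. Destroying the resulting region isolates $\binom k2$ edge nodes and leaves $u$ in a component of size $y$. Its delta value is $y^2+\binom k2$. The arms have larger values, and all other regions have value $(n-1)^2\ge(y+1)^2$. So this region is the only target, and the utility is $y-k\alpha$.

Conversely, suppose $(F,i)$ has utility at least $y-k\alpha$. After the attack, the component of $u$ has size at most $\sqrt{\Delta(F)}$. Considering an attack on $Z$ gives $\sqrt{\Delta(F)}\le n-s=y+t$. Hence $|F|\le k+t/\alpha<q/2$, and some arm contains no endpoint. It follows that $\Delta(F)<(y+1)^2$. So $u$ never keeps more than $y$ nodes, which forces $|F|\le k$.

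Her expected component size exceeds $y-g$. Hence for some target $A$, the number of nodes outside her component is at least $n-y=s+t$ and less than $n-y+g=x+1$. In particular she survives, and no immunised path of an arm is cut off from $o$. So every lost node either belongs to $A$ or is an edge node with both ends in $A$.

The region $A$ is a union of at most $k+1$ original regions. If it did not contain $Z$, the loss would be at most $k+1+\binom{k+1}2=t+k+1<s+t$. So $A$ consists of $Z$ and at most $k$ further nodes. These nodes and the edges of $H$ that they span number at least $t=k+\binom k2$. They therefore form a $k$-clique. ∎

The planner's algorithm still gives the sponsor a guarantee. Define her *cost* as $n$ minus her utility.

**Proposition 6.2.** *In a connected network, a sponsor whose optimal cost is $\mathrm{OPT}$ can compute in polynomial time a strategy of cost at most $2\,\mathrm{OPT}+\alpha+\beta$.*

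*Proof.* Let an optimal strategy buy $k^*$ links and give expected component size $b$. Its minimum delta value is at least $b^2$, and immunising $u$ does not lower it.

Let $u$ immunise. If no vulnerable node remains, she buys no link and has cost $\beta$. Otherwise, for each budget $k\le n^2$, compute the planner's optimum $F_k$ and add a link from $u$ to a centre of $G+F_k$. After any attack $u$ lies in a largest component, which has at least $\Delta(F_k)/n$ nodes. So her cost is at most
$$n-\Delta(F_k)/n+\alpha(k+1)+\beta.$$
She chooses the $k$ that minimises this bound. For $k=k^*$ we have $n-\Delta(F_k)/n\le(n^2-b^2)/n\le2(n-b)$, which proves the claim. ∎

The reduction in Theorem 6.1 uses links between vulnerable nodes. We leave open the complexity of the sponsor's problem when every link must have an immunised endpoint.

## References

[1] C. Àlvarez and A. Messegué. Computing a best response against a maximum disruption attack. arXiv:2302.05348, 2023.

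[2] A. Arulselvan, A. Chinchuluun and P. Pardalos. A bilevel critical node detection problem. *Optimization Letters*, 2025.

[3] N. Doubez, P. Lenzner and M. Wunderlich. Optimal welfare in noncooperative network formation under attack. arXiv:2511.10845, 2025.

[4] M. Dziubiński and S. Goyal. Network design and defence. *Games and Economic Behavior* 79, 2013.

[5] K. P. Eswaran and R. E. Tarjan. Augmentation problems. *SIAM Journal on Computing* 5, 1976.

[6] A. Frank. Augmenting graphs to meet edge-connectivity requirements. *SIAM Journal on Discrete Mathematics* 5, 1992.

[7] T. Friedrich, S. Ihde, C. Keßler, P. Lenzner, S. Neubert and D. Schumann. Efficient best response computation for strategic network formation under attack. SAGT 2017. arXiv:1610.01861.

[8] S. Goyal, S. Jabbari, M. Kearns, S. Khanna and J. Morgenstern. Strategic network formation with attack and immunization. WINE 2016. arXiv:1511.05196.

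[9] G. Gutowski, K. Junosza-Szaniawski, A. Lauerbach and A. Wolff. Modelling network resilience: the complexity of some graph division games. arXiv:2605.17572, 2026.

[10] T.-s. Hsu and V. Ramachandran. Finding a smallest augmentation to biconnect a graph. *SIAM Journal on Computing* 22, 1993.

[11] T. Korhonen and M. Thorup. Connectivity augmentation is fixed-parameter tractable. arXiv:2605.11757, 2026.

[12] A. Nabli, M. Carvalho and P. Hosteins. Complexity of the multilevel critical node problem. *Journal of Computer and System Sciences* 127, 2022.

[13] J. Plesník. Minimum block containing a given graph. *Archiv der Mathematik* 27, 1976.

[14] T. Watanabe, Y. Higashi and A. Nakamura. Graph augmentation problems for a specified set of vertices. SIGAL International Symposium on Algorithms, 1990.
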